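# A Short Proof of the Higher-Order Edmundson-Madansky Bounds and Their Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokov and Morton bound the expectation of a convex function of a random vector, supported in a hyper-rectangle or a simplex, by a decreasing sequence of expected Bernstein polynomials. For a jointly continuous integrand and a compact decision set, they show that minimizing these bounds solves the underlying stochastic program in the limit. We derive all of this from three convex combinations associated with a sample mean. The first two, which give validity and monotonicity of the bounds, are classical. The third gives convergence by the same kind of step, for every real-valued convex function on the domain. The proof needs no identities for multinomial coefficients, no approximation theorem and no epi-convergence.

## 1 Introduction

In this paper we give a short proof of the results of Dokov and Morton [4]. Let $\xi$ be a random vector with support in a hyper-rectangle or simplex $\Xi\subset\mathbf R^d$, and let $f:\Xi\to\mathbf R$ be convex. Write $EM_{n,d}$ for the expected value at $\xi$ of the $n$-th Bernstein polynomial of $f$, a quantity determined by $f$ and finitely many moments of $\xi$. We prove that

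$$EM_{1,d}\ \ge\ EM_{2,d}\ \ge\ \cdots\ \ge\ \mathbf Ef(\xi)\qquad\text{and}\qquad EM_{n,d}\to\mathbf Ef(\xi).$$

The inequalities are Theorems 2–4 of [4]. Together with the limit they quickly give Theorem 6 of [4], on stochastic programs.

The first term of the sequence goes back to Edmundson [6], Madansky [9] and Frauendorfer [7]. Temple [13] and Aramă [1] showed that the Bernstein polynomials of a univariate convex function decrease. In [4] monotonicity is obtained by re-indexing binomial and multinomial sums, one domain at a time. The shortest argument we know writes a sample mean as the average of its leave-one-out means. The resulting inequality for sample means appears, in various forms, in Marshall and Proschan [10], Khan [8], and Pečarić and Dragomir [11].

Convergence is usually proved with a second set of tools. Dokov and Morton cite multivariate versions of Bernstein's theorem [2], followed by three results on epi-convergence, two of them from [3]. The shorter routes we know still rest on continuity of $f$. One either splits the grid into near and far points and applies Chebyshev's inequality, or invokes an almost sure limit theorem for sample means.

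Our simplification is to replace these tools by one more convex combination. It shows that the pointwise error at order $n$ is at most an explicit fraction of the error at order one, and that the fraction does not depend on $f$. The combination is the one underlying Dragomir's comparison of Jensen gaps [5]. We apply it to the empirical frequencies of the sample and average, a use we have not found in the literature.

The gain over the best known arguments therefore lies in the convergence step and in needing only one method for the whole theorem. For the inequalities alone we use the classical leave-one-out argument, which is much shorter than the proof in [4] but which we do not improve.

Section 2 contains the three convex combinations. Section 3, on which nothing else depends, describes the geometry of the third. Section 4 specializes to the two domains, Section 5 treats stochastic programs, and Section 6 is a summary.

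## 2 The Pointwise Inequalities

The Edmundson-Madansky bound on $[a,b]$ replaces a point $s$ by a random endpoint whose mean is $s$. The bound of order $n$ averages $n$ independent such endpoints. Neither the dimension nor the number of endpoints matters in what follows, so we work in general from the start.

Let $V$ be a random vector that takes the distinct values $v^1,\dots,v^r$ with positive probabilities $p_1,\dots,p_r$, and put $s=\mathbf EV$. Let $f$ be real-valued and convex on $co\{v^1,\dots,v^r\}$. For independent copies $V_1,V_2,\dots$ of $V$, define

$$M_n=\frac{V_1+\cdots+V_n}{n},\qquad B_n=\mathbf Ef(M_n).$$

Let $q_j$ be the fraction of $V_1,\dots,V_n$ equal to $v^j$, and set

$$\lambda=\min_j\frac{q_j}{p_j},\qquad \rho_n=\mathbf E(1-\lambda).$$

Since $p$ and $q$ are probability vectors, $0\le\lambda\le1$. Every expectation in this section is a finite sum.

**Lemma 1** *With this notation, $B_n\le B_{n-1}$ for $n\ge2$, and for $n\ge 1$*

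$$0\le B_n-f(s)\le\rho_n\,\bigl(B_1-f(s)\bigr),\qquad \rho_n^2\le\frac1n\sum_{j=1}^r\frac{1-p_j}{p_j}. \tag{1}$$

*In particular, $B_n$ decreases to $f(s)$.*

**Proof.** The right-hand side of each of the following identities is a convex combination:

$$s=\mathbf EM_n, \tag{2}$$

$$M_n=\frac1n\sum_{k=1}^n\frac{nM_n-V_k}{n-1}\qquad(n\ge2), \tag{3}$$

$$M_n=\lambda s+\sum_{j=1}^r(q_j-\lambda p_j)\,v^j. \tag{4}$$

Apply convexity of $f$ to each and take expectations. Identity (2) gives $f(s)\le B_n$. In (3), each of the $n$ points being averaged is distributed as $M_{n-1}$, so $B_n\le B_{n-1}$. In (4) we have $\mathbf E(q_j-\lambda p_j)=\rho_np_j$, so

$$B_n\le(1-\rho_n)f(s)+\rho_nB_1 .$$

Finally, $1-\lambda$ is one of the numbers $1-q_j/p_j$, and $q_j$ has mean $p_j$ and variance $p_j(1-p_j)/n$. Hence

$$\rho_n^2\le\mathbf E(1-\lambda)^2\le\sum_{j=1}^r\mathbf E\Bigl(1-\frac{q_j}{p_j}\Bigr)^2=\frac1n\sum_{j=1}^r\frac{1-p_j}{p_j}.\qquad\blacksquare$$

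## 3 Geometry and Interpretation of the Estimate

Suppose that $V$ takes the two values $a<b$. If $M_n\ge s$, then (4) expresses $M_n$ through $s$ and $b$, and otherwise through $a$ and $s$. Thus (4) majorizes $f$ by the two chords that meet at $(s,f(s))$. Only the values $f(a)$, $f(s)$ and $f(b)$ enter, which explains why no modulus of continuity is needed.

On a simplex the two chords become an inverted pyramid with apex $(s,f(s))$. This is a familiar device: see the proof of [12, Theorem 10.2] and, for Hermite-Hadamard inequalities, [14].

The pyramid also shows that $\rho_n$ is the best possible factor in (1) when $r\ge2$ and $v^1,\dots,v^r$ are affinely independent. Let $\pi_1(y),\dots,\pi_r(y)$ be the barycentric coordinates of $y$, and take

$$f(y)=1-\min_j\frac{\pi_j(y)}{p_j}.$$

This function is a maximum of affine functions and so is convex. It satisfies $f(s)=0$, $f(v^j)=1$ for every $j$, and $f(M_n)=1-\lambda$. Therefore $B_n-f(s)=\rho_n=\rho_n(B_1-f(s))$ for every $n$.

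## 4 The Multivariate Case

To apply Lemma 1 at a point $s\in\Xi$ we choose a random vertex $V$ with mean $s$. Vertices of probability zero are left off the list $v^1,\dots,v^r$, so boundary points need no separate treatment.

### 4.1 Hyper-rectangular domain

Let $\Xi=\times_{j=1}^d[a_j,b_j]$ with $a_j<b_j$, and put $t_j=(s_j-a_j)/(b_j-a_j)$. Give $V$ independent coordinates, the $j$-th being $b_j$ with probability $t_j$ and $a_j$ otherwise. Then $\mathbf EV=s$.

Among $n$ draws, the number whose $j$-th coordinate is $b_j$ is binomial with parameters $n$ and $t_j$, and these $d$ counts are independent. Thus $B_n$ equals the Bernstein polynomial

$$B^{rec}_{n,d}(f;s)=\sum_{i\in\{0,\dots,n\}^d}\ \Bigl[\prod_{j=1}^d\binom n{i_j}t_j^{i_j}(1-t_j)^{n-i_j}\Bigr]\,f(y^i), \tag{5}$$

where $y^i$ has coordinates $a_j+i_j(b_j-a_j)/n$. The case $d=1$ is the univariate setting of [4].

### 4.2 Simplicial domain

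Let $\Xi=co\{u^1,\dots,u^{d+1}\}$ with affinely independent vertices, and let $p_1,\dots,p_{d+1}$ be the barycentric coordinates of $s$. Take $V=u^j$ with probability $p_j$, so that again $\mathbf EV=s$. The vertex counts in $n$ draws are multinomial, and $B_n$ equals

$$B^{sim}_{n,d}(f;s)=\sum_{\substack{i\in\mathbf Z_+^{d+1}\\ i_1+\cdots+i_{d+1}=n}}\binom n{i_1,\dots,i_{d+1}}\,p_1^{i_1}\cdots p_{d+1}^{i_{d+1}}\,f\Bigl(\frac{i_1u^1+\cdots+i_{d+1}u^{d+1}}n\Bigr). \tag{6}$$

### 4.3 The bounds on both domains

Let $B_{n,d}$ stand for (5) or (6), according to the domain. The bounds defined in equations (3), (10) and (16) of [4] are

$$EM_{n,d}=\mathbf EB_{n,d}(f;\xi).$$

The expectation $\mathbf Ef(\xi)$ is well defined for every convex $f:\Xi\to\mathbf R$. Such a function is continuous on the relative interior of each of the finitely many faces [12, Theorem 10.1], and so it is Borel. It is also bounded, since it lies below its largest vertex value and above a supporting affine function at an interior point [12, Theorem 23.4].

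**Theorem 2** *Let $\Xi\subset\mathbf R^d$ be a hyper-rectangle or simplex as above, let $f:\Xi\to\mathbf R$ be convex, and let $\xi$ be any random vector with support in $\Xi$. Then*

$$\mathbf Ef(\xi)\le EM_{n,d}\le EM_{n-1,d},\qquad n=2,3,\dots,$$

*and $EM_{n,d}\to\mathbf Ef(\xi)$.*

**Proof.** By Lemma 1, $B_{n,d}(f;s)$ decreases to $f(s)$ at every $s\in\Xi$. Integrate with respect to the distribution of $\xi$. The limit passes under the integral because all terms lie between the bounded functions $f$ and $B_{1,d}(f;\cdot)$. ■

The components of $\xi$ may be dependent. The independence used in Section 4.1 concerns only the auxiliary vertex $V$ at a fixed point $s$.

## 5 Convergence of the Approximating Programs

Let $X\subset\mathbf R^m$ be nonempty, and let $f:X\times\Xi\to\mathbf R$ be convex in its second argument. Write $F(x)=\mathbf Ef(x,\xi)$, and let $F_n(x)$ be the bound $EM_{n,d}$ for the function $f(x,\cdot)$. The stochastic program and its approximation of order $n$ are

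$$(P)\quad z^*=\inf_{x\in X}F(x),\qquad\qquad (P_n)\quad z_n^*=\inf_{x\in X}F_n(x).$$

By Theorem 2, $F_n$ decreases pointwise to $F$. It remains only to use the standard fact that two infima can be interchanged.

**Theorem 3** *Let $\Xi$ and $\xi$ be as in Theorem 2, and let $f(x,\cdot)$ be real-valued and convex on $\Xi$ for each $x\in X$.*

*(i) The values $z_n^*$ decrease to $z^*$.*

*(ii) If $F$ is lower semicontinuous on $X$ and $x_n^*$ solves $(P_n)$ for each $n$, then every accumulation point of $\{x_n^*\}$ in $X$ solves $(P)$.*

*(iii) If $X$ is compact and $f$ is continuous on $X\times\Xi$, then each $(P_n)$ has a solution, and every accumulation point of a sequence of such solutions solves $(P)$.*

**Proof.** The values $z_n^*$ are nonincreasing because the $F_n$ are, and

$$\inf_n z_n^*=\inf_n\,\inf_{x\in X}F_n(x)=\inf_{x\in X}\,\inf_nF_n(x)=z^*.$$

This proves (i). For (ii), suppose that $x^*_{n_k}\to\bar x\in X$. Since $F(x_n^*)\le F_n(x_n^*)=z_n^*$,

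$$F(\bar x)\le\liminf_kF(x^*_{n_k})\le\lim_kz^*_{n_k}=z^*.$$

In (iii), $f$ is bounded, so $F$ is continuous by dominated convergence. Each $F_n$ is a finite linear combination of continuous functions $f(\cdot,y)$ and therefore attains its minimum on $X$. Since $X$ is closed, (ii) applies to every accumulation point. ■

Parts (i) and (iii) contain Theorem 6 of [4], in which the limit printed as $z_n$ is to be read as $z^*$.

## 6 Summary

On a hyper-rectangle or a simplex, the Bernstein polynomial of $f$ is the expected value of $f$ at an average of random vertices. For convex $f$, the three convex combinations (2)–(4) show that these polynomials majorize $f$, decrease with their order, and converge to $f$. The only moments computed are the mean and variance of a binomial variable. Integration then gives the bounds of Dokov and Morton, and an interchange of infima gives their theorem on stochastic programs. Convergence of the optimal values requires neither continuity of the integrand nor compactness of the decision set.
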